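# Which images reveal the kernel of a convolution type intensity model? A sharp threshold for edges and textures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the log-convolution model, the log-intensity of a planar point process is the convolution of an unknown kernel $\beta$ with a known image. We ask what regularity of the image guarantees that $\beta$ can be estimated from about $\theta$ points in a fixed window. The kernel is isotropic, has Sobolev smoothness $s$ and is supported in a sufficiently small disc. The image is bounded and of locally bounded variation. Suppose the window contains an edge of class $C^{1,\alpha}$ around which the gradient of the image is in $L^p$. We prove that a polynomial rate is attainable for every such image if and only if $\alpha=1$ or $p\ge 3/2$. In that case, under a variance condition on the process, a constrained Poisson likelihood estimator has mean integrated squared error $O(\theta^{-s/(s+2)+\varepsilon})$ for every $\varepsilon>0$. One can take $\varepsilon=0$ if $\alpha=1$ or $p\ge2$, and for Poisson data no image allows a better exponent. If $\alpha<1$ and $p<3/2$, we construct an image for which the minimax risk decays more slowly than any power of $\theta$, whatever the window and the radius of the kernel. The exponent $3/2$ comes from the logarithm in the planar Kakeya problem.

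*Keywords:* Point processes; Intensity function; Deconvolution; Infill asymptotics; Bounded variation; Kakeya sets.

## 1. Introduction

Intensity models relate the locations of events, such as trees, disease cases or eye fixations, to covariates observed over a study region. An event often responds to the covariate in a whole neighbourhood of its location. To describe this, Coeurjolly, Cuevas-Pacheco and Descary (2020) introduced the log-convolution model, in which the intensity is

$$\lambda(z)=\theta\exp\{(\beta*Z)(z)\},\qquad z\in W. \tag{1}$$

For eye-movement data, $Z$ is the displayed image or its saliency map, and $\beta$ describes how information is pooled around a fixation. Their asymptotic theory concerns finitely many Fourier coefficients of $\beta$ and assumes a nondegenerate information matrix. They also ask for procedures under which the function $\beta$ itself is smooth, decreasing or compactly supported.

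Whether that function can be recovered depends on the image, which is rarely designed for the purpose. Hall and Qiu (2007) obtain minimax rates for a blur kernel observed through a known test pattern. Belomestny and Goldenshluger (2021) treat density deconvolution when the Fourier transform of the error has zeros. Such results start from detailed knowledge of a Fourier transform. What is known about a picture is usually geometric: it has edges, and some texture between them.

Edges do leave a trace in the spectrum. Beretti and Gennaioli (2024) show that the jumps of a bounded function of bounded variation govern its spectral energy over large discs. Averages over circles are bounded from above by Brandolini, Hofmann and Iosevich (2003) and Iosevich, Merlo and Mourgoglou (2026). Estimating $\beta$ requires something different: a lower bound in every narrow frequency band, using only the part of the image near the window.

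The aim of this paper is to decide, for isotropic kernels of small support, when one edge is enough. An edge with bounded curvature always is, even in an arbitrary texture of bounded variation. A $C^1$ edge is enough if the gradient of the texture is in $L^{3/2}$. If both conditions are weakened, however slightly on the Hölder and Lebesgue scales, every polynomial rate can be lost. We are not aware of an earlier result of either kind.

The proofs use classical ideas from harmonic analysis. The sufficiency of $L^{3/2}$ combines the $L^4$ method of Fefferman (1973) and Córdoba (1977) with a sign-change argument of Sturm–Hurwitz type (see Eremenko and Novikov, 2004). The role of frequency bands of logarithmic width goes back to Ehrenpreis (1960). The counterexample follows Fefferman (1971) in compressing waves onto a Besicovitch set, and it adapts the binary digit construction of Keich (1999).

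Section 2 presents the model and the estimator. Section 3 states the results, which are discussed in Section 4. The proofs are given in Appendices A–D.

## 2. Background, model and estimation

### 2.1. Background and notation

The window $W\subset\mathbb R^2$ is bounded, open and nonempty. Points are written $z=(x,y)$, and $B_r$ is the closed disc of radius $r$ centred at the origin. We set

$$\langle\xi\rangle=(1+|\xi|^2)^{1/2},\qquad \hat h(\xi)=\int e^{-i\xi\cdot z}h(z)\,dz,\qquad \|h\|_{(t)}^2=\int\langle\xi\rangle^{2t}|\hat h(\xi)|^2d\xi .$$

Kernels are real valued. For a radial $h$ we write $\hat h(\xi)=H(|\xi|)$. By the Paley–Wiener theorem, a radial $h\in L^2$ is supported in $B_r$ exactly when $H$ extends to an even entire function of exponential type at most $r$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to constant factors.

An *image* is a bounded function $Z$ on $\mathbb R^2$ whose distributional gradient $DZ$ is a locally finite measure. If $Z$ has compact support, averaging $\|Z(\cdot+t)-Z\|_2^2$ over $|t|\le1/R$ gives

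$$\int_{|\xi|\ge R}|\hat Z|^2\lesssim R^{-1}\,|DZ|(\mathbb R^2)\sup_{|t|\le 1/R}\|Z(\cdot+t)-Z\|_\infty . \tag{2}$$

An *edge* is an open embedded $C^1$ arc $\Gamma\subset W$ with $|DZ|(\Gamma)>0$. On $\Gamma$, the measure $DZ$ is the product of the jump of $Z$, the unit normal and arc length (Ambrosio, Fusco and Pallara, 2000, Theorem 3.77). So $Z$ only has to jump on a subset of $\Gamma$ of positive length.

Let $0\le\alpha\le1$ and $p\ge1$. An edge has *type* $(\alpha,p)$ if it is of class $C^{1,\alpha}$ and has a neighbourhood $U$ such that $DZ$ is an $L^p$ function on $U\setminus\Gamma$. Here $C^{1,0}$ means $C^1$.

### 2.2. The model and the estimation procedure

For $s,r,M>0$, let

$$\mathcal B=\{\beta:\ \beta\text{ is radial},\ \operatorname{supp}\beta\subset B_r,\ \|\beta\|_{(s)}\le M\}.$$

We observe a point process $\mathbf X$ on $W$ with intensity (1), where $\beta\in\mathcal B$ and the known factor $\theta$ tends to infinity. Dependence is allowed through the following assumption.

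**[V]** There is a constant $V$, independent of $\theta$ and $\beta$, such that $\operatorname{Var}\sum_{z\in\mathbf X}\phi(z)\le V\theta\|\phi\|^2_{L^2(W)}$ for every bounded $\phi$.

This corresponds to the bound on the score variance in Coeurjolly et al. (2020). It holds for Poisson processes, and whenever the pair correlation function $g$ satisfies $\sup_z\int_W|g(z,z')-1|\,dz'=O(1/\theta)$.

The estimator $\beta_\theta$ maximizes over $\mathcal B$ the concave Poisson log-likelihood

$$\sum_{z\in\mathbf X}(\beta*Z)(z)-\theta\int_W e^{\beta*Z}.$$

We compare it with the minimax risk for Poisson data,

$$\mathcal R_\theta(Z)=\inf_{\tilde\beta}\sup_{\beta\in\mathcal B}\mathbb E\|\tilde\beta-\beta\|_2^2 .$$

## 3. Infill asymptotic results

### 3.1. When one edge is enough

We consider two assumptions on the image.

**[H1]** $Z$ has an edge of class $C^{1,1}$, or an edge of type $(0,2)$.

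**[H2]** $Z$ has an edge of type $(0,3/2)$.

The first alternative in [H1] imposes nothing further on the rest of the image. It also covers jumps along convex arcs, since these agree with $C^2$ arcs outside sets of arbitrarily small length (Alberti, 1994).

**Theorem 1.** *Assume [H1] or [H2]. There is $r_0=r_0(Z,W)>0$ such that*

$$\|h\|_{(-a)}\le C\,\|h*Z\|_{L^2(W)} \tag{3}$$

*for all radial $h\in L^2$ supported in $B_{r_0}$, with $C=C(Z,W,a)$. Under [H1] this holds with $a=3/2$. Under [H2] it holds for every $a>3/2$.*

**Theorem 2.** *Let $Z$ be an image and $s,M>0$.*

*(i) Assume [V] and [H1], and let $r\le r_0$. Then $\sup_{\beta\in\mathcal B}\mathbb E\|\beta_\theta-\beta\|_2^2=O(\theta^{-s/(s+2)})$. With [H2] in place of [H1], the bound is $O(\theta^{-s/(s+2)+\varepsilon})$ for every $\varepsilon>0$.*

*(ii) For every image and every $r>0$, $\liminf_{\theta\to\infty}\theta^{s/(s+2)}\mathcal R_\theta(Z)>0$. The limit is infinite if $Z$ is continuous.*

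### 3.2. When it is not

Fix a smooth function $\chi_0$ supported in $B_1$ and equal to one near the origin.

**Theorem 3.** *Let $0<\alpha<1$ and $1\le p<3/2$. There are $\kappa<1$, a function $f\in C^{1,\alpha}(\mathbb R)$ and a continuous $w\in W^{1,p}_{\rm loc}(\mathbb R^2)$ such that the image*

$$Z=\chi_0\mathbf 1_{\{y>f(x)\}}+w$$

*satisfies, for every window $W$ and all $s,r,M>0$,*

$$\mathcal R_\theta(Z)\ge\exp\{-(\log\theta)^\kappa\}\qquad\text{for all large }\theta .$$

*The bound persists if $\beta$ is known to be nonnegative and radially nonincreasing. The norms $\|f\|_{C^{1,\alpha}}$ and $\|w\|_\infty$ can be taken arbitrarily small.*

Neither ingredient is harmful alone. If $W\supset B_1$, replacing either $f$ or $w$ by zero gives an image satisfying [H1]. Theorems 2 and 3 together give the threshold.

**Corollary 4.** *Fix $s,M>0$, $\alpha\in[0,1]$ and $p\ge1$. If $\alpha=1$ or $p\ge3/2$, then every image with an edge of type $(\alpha,p)$ satisfies*

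$$\lim_{\theta\to\infty}\frac{-\log\mathcal R_\theta(Z)}{\log\theta}=\frac{s}{s+2}$$

*for all sufficiently small $r$. Otherwise there is an image with an edge of that type for which the limit is zero for every $r>0$.*

Here is an informal account of the exponent. Compactly supported kernels can hide beyond every polynomial order in a frequency band of width $L$ around $R$ once $L\gg\log R$. Our texture consists of faint echoes of the edge, which make the image look periodic in such a band. The gradient of one echo has $L^2$ norm about $L^{1/2}$. If the normals to the edge form a Besicovitch configuration, the echo occupies an area of about $1/(L^2\log R)$. At $L=\log R$, its gradient therefore has $L^p$ norm about $L^{2-3/p}$, which is small exactly when $p<3/2$.

### 3.3. The restrictions on the kernel

Some bound on $r$ is necessary. An image made of stripes of period $d$ satisfies [H1]. Yet it is annihilated by every smooth, compactly supported radial kernel for which $H$ contains the factor $\rho\sin(\rho d/2)$. So $\beta$ is not identifiable when $r>d/2$.

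Isotropy cannot be dropped either.

**Proposition 5.** *Fix an image $Z$, a window and $s,r,M>0$, and remove the radial constraint from $\mathcal B$. There are functions $w$ of arbitrarily small $C^1$ norm such that the minimax risk for the image $Z+w$ is at least $c(\log\theta)^{-20s}$ for large $\theta$, with $c>0$.*

## 4. Discussion

For a local isotropic kernel, a single regular piece of edge gives the best rate that any image of bounded variation can give. The estimator does not need to locate the edge. Smoothing a saliency map until it is continuous loses this rate. Proposition 5 shows that edges alone give no comparable guarantee for an unrestricted anisotropic kernel.

Several questions remain. For $\alpha<1$ and $3/2\le p<2$, we determine the exponent of the risk but not its exact order. The estimator uses $s$, $r$ and $M$, and we have not studied adaptation. Finally, the arguments are planar, and we do not know the threshold in higher dimensions.

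## Appendix A. Waves emitted by an edge

Let $f\in C^1(\mathbb R)$ with $|f'|\le1/10$, and let $\gamma(x)=(x,f(x))$. For a compactly supported $g\in L^2$, let $\sigma_g$ be the pushforward of $g\,dx$ under $\gamma$. Unit vectors are written $\mathbf e=(e_1,e_2)$.

Fix an even $\omega\in C^\infty(S^1)$ with $0\le\omega\le1$, equal to one for $|e_1|\le1/4$ and to zero for $|e_1|\ge1/2$. Put $\Omega(z)=\int\omega(\mathbf e)e^{i\mathbf e\cdot z}d\mathbf e$. Stationary phase (Stein, 1993, Chapter VIII) gives

$$\Omega(z)=\sum_\pm e^{\pm i|z|}\Omega_\pm(z),\qquad|\nabla^j\Omega_\pm(z)|\lesssim|z|^{-1/2-j}\quad(|z|\ge1), \tag{A.1}$$

$$|\Omega(x,y)|\lesssim\langle x\rangle^{-2}\quad\text{if }|y|\le|x|. \tag{A.2}$$

For a fixed real $\chi\in C_c^\infty(\mathbb R)$, define

$$u_\rho(z)=\rho\int\Omega\{\rho(z-\gamma(x))\}\chi(x)\,dx=\rho\int\omega(\mathbf e)e^{i\rho\mathbf e\cdot z}\hat\sigma_\chi(\rho\mathbf e)\,d\mathbf e .$$

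**Lemma A.1.** *(i) For $\rho>0$, $\rho\int_{|e_1|\le1/2}|\hat\sigma_g(\rho\mathbf e)|^2d\mathbf e\le C\|g\|_2^2$, with $C$ absolute.*

*(ii) $u_\rho(\gamma(x))$ is uniformly bounded and tends to $4\pi\chi(x)/|\gamma'(x)|$ as $\rho\to\infty$.*

*(iii) $\int u_\rho F\to0$ for every compactly supported $F\in L^2(\mathbb R^2)$.*

*Proof.* (i) Majorize the indicator of $\{|e_1|\le1/2\}$ by a smooth function supported in $\{|e_1|\le3/5\}$. Its transform also satisfies (A.2). The left side is then at most $C\rho\iint\langle\rho(x-x')\rangle^{-2}|g(x)g(x')|\,dx\,dx'$, and Young's inequality applies.

(ii) Rescale the integration variable by $\rho$ and use (A.2) for domination. The limit is $\chi(x)\int\Omega(t\gamma'(x))\,dt$. This integral is $2\pi/|\gamma'(x)|$ times the sum of the values of $\omega$ at the two unit normals, and both values are one.

(iii) By (i) and the trace inequality,

$$\Big|\int u_\rho F\Big|^2\lesssim\rho\int|\hat F(\rho\mathbf e)|^2d\mathbf e\lesssim\int_{|\xi|>\rho}(|\hat F|^2+|\nabla\hat F|^2)\to0.\qquad\square$$

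**Lemma A.2.** *If $f'$ is Lipschitz, there is $t_0>0$ such that $u_\rho$ is bounded on $\{|y-f(x)|\le t_0\}$, uniformly in $\rho$.*

*Proof.* Let $z=(x_0,f(x_0)+t)$. By (A.2), the range $|x-x_0|\ge2|t|$ contributes $O(1)$. So does the remaining range if $\rho|t|\le2$.

Suppose $\rho|t|>2$ and $|x-x_0|\le2|t|$. Then $\Phi(x)=|z-\gamma(x)|\asymp|t|$ and $|\det(z-\gamma,\gamma')|\ge3|t|/5$. For small $t_0$ we have, almost everywhere,

$$\Phi''=\frac{\det(z-\gamma,\gamma')^2}{\Phi^3}-\frac{(z-\gamma)\cdot\gamma''}{\Phi}\gtrsim\frac1{|t|}.$$

The amplitudes given by (A.1) have supremum and total variation $O\{\rho(\rho|t|)^{-1/2}\}$. Van der Corput's lemma supplies the factor $(\rho/|t|)^{-1/2}$, and the product is $O(1)$. $\square$

Without a curvature bound the waves may focus. The next lemma limits this effect.

**Lemma A.3.** *For every disc $B$ and all $\rho\ge2$, $\int_B|u_\rho|^4\lesssim\log\rho$.*

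*Proof.* Let $\delta=\rho^{-1/2}$. By symmetry it suffices to treat the upper half of $\operatorname{supp}\omega$. Split it smoothly into arcs $\Theta_\nu$ of length $O(\delta)$, with centres $\mathbf e_\nu$ and bounded overlap. Split $\sigma_\chi$ into its $O(1/\delta)$ restrictions $\sigma_i$ to $i\delta\le x<(i+1)\delta$. Denote the resulting waves by $u_{\nu i}$, and let $u_\nu=\sum_iu_{\nu i}$.

Write $z'=z-\gamma(i\delta)$ and $\sigma_{i,\mathbf k}=(z'/\delta)^{\mathbf k}\sigma_i$ for a multi-index $\mathbf k$. Set

$$c_{\nu i}=\rho^2\delta\sum_{|\mathbf k|\le2}\int_{\Theta_\nu}|\hat\sigma_{i,\mathbf k}(\rho\mathbf e)|^2d\mathbf e,\qquad T_{\nu i}(z)=\langle z'\cdot\mathbf e_\nu^\perp/\delta\rangle^{-2}.$$

Lemma A.1(i) gives $\sum_\nu c_{\nu i}\lesssim\rho\delta^2=1$.

Parametrize $\Theta_\nu$ by the angle $\delta t$ from $\mathbf e_\nu$. Then $\rho\mathbf e\cdot z'$ equals $\rho\mathbf e_\nu\cdot z'+t\,z'\cdot\mathbf e_\nu^\perp/\delta$ plus a term whose first two derivatives in $t$ are $O(|z'|)$. The first two derivatives of $e^{i\rho\mathbf e\cdot\gamma(i\delta)}\hat\sigma_i(\rho\mathbf e)$ are controlled by the $|\hat\sigma_{i,\mathbf k}|$. Two integrations by parts and the Cauchy–Schwarz inequality give $|u_{\nu i}|\lesssim\langle z\rangle^2c_{\nu i}^{1/2}T_{\nu i}$.

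For fixed $\nu$, the axes of the $T_{\nu i}$ are parallel and separated by at least a multiple of $\delta$. Hence $\sum_iT_{\nu i}\lesssim1$ and

$$|u_\nu|^2\lesssim\langle z\rangle^4\sum_ic_{\nu i}T_{\nu i}. \tag{A.3}$$

We next show that

$$\int\langle y\rangle^{-2}T_{\nu i}T_{\nu'i'}\,dz\lesssim\frac{\delta}{1+|i-i'|}. \tag{A.4}$$

At height $y$, the horizontal offset between the two axes has the form $\delta\{k+\mu(y-y_0)\}$, where $y_0=f(i\delta)$ is bounded and $|k|\gtrsim|i-i'|$. Integration in $x$ gives $O(\delta\langle k+\mu(y-y_0)\rangle^{-2})$, which settles the case $i=i'$. Let $i\ne i'$. The heights with $|k+\mu(y-y_0)|\ge|k|/2$ contribute $O(\delta k^{-2})$. At the other heights $|y-y_0|\asymp|k/\mu|$, so they contribute $O(\delta\langle k/\mu\rangle^{-2}/|\mu|)=O(\delta/|k|)$. This proves (A.4).

Take a Schwartz function $\eta$ with compactly supported Fourier transform and $|\eta|\ge1$ on $B$. The spectrum of $\eta^2u_\nu u_{\nu'}$ lies within distance $O(1)$ of $\rho(\Theta_\nu+\Theta_{\nu'})$. These neighbourhoods have bounded overlap (Fefferman, 1973; Córdoba, 1977). By Plancherel's theorem, (A.3) and (A.4),

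$$\int\Big|\eta\sum_\nu u_\nu\Big|^4\lesssim\sum_{\nu,\nu'}\int|\eta|^4|u_\nu|^2|u_{\nu'}|^2\lesssim\sum_{i,i'}\frac\delta{1+|i-i'|}\lesssim\log\rho.\qquad\square$$

## Appendix B. Proof of Theorem 1

### B.1. Reduction to one variable

Put the origin at a point of $\Gamma$ in the support of the restriction of $|DZ|$ to $\Gamma$, and make the tangent there horizontal. In a small disc $U_0\subset W$, the edge is the graph of a function $f$ as in Appendix A. When an $L^p$ condition is assumed, we take $U_0\subset U$.

On the edge, $\partial_yZ=\sigma_J$, where the jump $J$ is bounded and does not vanish almost everywhere near $0$. Choose $\chi$ so that $\gamma(\operatorname{supp}\chi)\subset U_0$ and $\int\chi J/|\gamma'|=1$.

Let $N_j$ be the open $jr_1$-neighbourhood of $\gamma(\operatorname{supp}\chi)$, with $r_1$ so small that $N_5\subset U_0$. Take $\zeta\in C_c^\infty(N_5)$ with $0\le\zeta\le1$ and $\zeta=1$ on $N_4$. Define

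$$G(\rho)=\int u_\rho\,d\{\partial_y(\zeta Z)\}.$$

By Lemma A.1(ii), the contribution of the edge to $G(\rho)$ tends to $4\pi$.

Let $b\ge0$ be smooth, vanish on $[0,1]$ and equal $\rho^{-2}$ for $\rho\ge2$. Put

$$\mathcal D(h)=\|h*Z\|_{L^2(N_2)}+\|h\|_{(-3)}.$$

We claim that for radial $h,k\in L^2$ supported in $B_{r_1}$, with transforms $H$ and $K$,

$$\Big|\int_0^\infty HKGb\,d\rho\Big|\lesssim\mathcal D(h)\,\|k\|_{(-3/2)}. \tag{B.1}$$

Define $v$ by $\hat v(\xi)=-i\xi_2b(|\xi|)\omega(\xi/|\xi|)\hat\sigma_\chi(\xi)$. By Plancherel's theorem, the integral in (B.1) equals $4\pi^2\int\{h*(\zeta Z)\}(k*v)$. Lemma A.1(i) gives $\|k*v\|_2\lesssim\|k\|_{(-3/2)}$.

The multiplier defining $v$ is a smooth symbol, so its kernel is smooth and rapidly decreasing away from the origin. Thus $v=v_1+v_2$, where $v_1$ is supported in $N_1$ and $v_2$ is a Schwartz function. The term with $v_2$ is $O(\|h\|_{(-3)}\|k\|_{(-3)})$. The function $k*v_1$ has $L^2$ norm $O(\|k\|_{(-3/2)})$ and is supported in $N_2$, where $h*(\zeta Z)=h*Z$. This proves (B.1).

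In the next two subsections we prove, for an absolute constant $c_0\in(0,1)$, that

$$\|h\|_{(-a)}\lesssim\mathcal D(h)\qquad\text{for radial }h\in L^2\text{ supported in }B_{c_0r_1}. \tag{B.2}$$

It suffices to consider $a<2$.

### B.2. Proof of (B.2) under [H1]

For an edge of type $(0,2)$, Lemma A.1(iii) gives $G(\rho)\to4\pi$.

For a $C^{1,1}$ edge, the same lemma removes the term $Z\partial_y\zeta$. By Lemma A.2, the other terms off the edge contribute at most $C|DZ|(N_5\setminus\Gamma)$, with $C$ independent of small $r_1$. The sets $N_5\setminus\Gamma$ decrease to the empty set as $r_1\downarrow0$, so we can make this contribution smaller than one.

In both cases $G(\rho)\ge1$ for large $\rho$. Take $k=h$ in (B.1). Bounded frequencies contribute $O(\|h\|_{(-3)}^2)$, so

$$\|h\|_{(-3/2)}^2\lesssim\mathcal D(h)\|h\|_{(-3/2)}+\|h\|_{(-3)}^2 .$$

This gives (B.2).

### B.3. Proof of (B.2) under [H2]

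Now $G$ may change sign at arbitrarily high frequencies. We show that it does so rarely, and then build a test function with the same sign changes as $HG$.

Fix $\varepsilon\in(0,1/4)$. For large $R$, let $n=\lceil\varepsilon\log R\rceil$ and $L=8n/r_1$. We use the following standard bound. If $Q$ is entire of exponential type at most $t$ and polynomially bounded on $\mathbb R$, it is reproduced by convolution with a Schwartz function whose spectrum lies in $[-2t,2t]$. Hence

$$|Q(x+iy)|\le C_te^{2t|y|}\int|Q(\rho)|\langle\rho-x\rangle^{-6}d\rho. \tag{B.3}$$

*Step 1: $G$ has few zeros.* We have $G(\rho)=4\pi+o(1)+\int u_\rho F$, where $F\in L^{3/2}$ is supported in $U_0$.

Let $I\subset[R/2,2R]$ be an interval of length $L$. For a function $c$ with $\int_Ic^2=L$, put $\bar u=L^{-1}\int_Ic(\rho)u_\rho\,d\rho$. Plancherel's theorem and Lemma A.1(i) give $\|\bar u\|_2^2\lesssim1/L$. Minkowski's inequality and Lemma A.3 give $\|\bar u\|^4_{L^4(U_0)}\lesssim\log R$. Therefore

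$$\|\bar u\|_{L^3(U_0)}^3\le\|\bar u\|_2\|\bar u\|^2_{L^4(U_0)}\lesssim\Big(\frac{\log R}{L}\Big)^{1/2}\lesssim1 .$$

Approximating $F$ in $L^{3/2}$ by bounded functions shows that $\int\bar uF\to0$, uniformly in $I$ and $c$. By duality,

$$\int_I(G-4\pi)^2=o(L). \tag{B.4}$$

The function $G$ is odd, entire of exponential type, and $O(|\rho|)$ on $\mathbb R$. Put $E(x)^2=\int(G-4\pi)^2\langle\rho-x\rangle^{-6}d\rho$. From (B.3) and (B.4),

$$|G(\rho)|\lesssim\log(2+|\rho|),\qquad\sum_{j\in\mathbb Z,\ |j-R|\le2L}E(j)^2=o(L).$$

Call $[j,j+1]$ bad if $G<1$ somewhere on it. Then $E(j)\gtrsim1$, so $[R-2L,R+2L]$ contains $o(L)$ bad intervals. Consider a maximal run of $d$ bad intervals that meets $[R-L,R+L]$. It begins at an integer $j$ with $G(j)\ge1$. Jensen's formula in the disc of radius $2d$ about $j$, together with (B.3), bounds the number of zeros in the run by $C\{d+E(j)^2\}$.

Summing over runs, we find that $G$ has $o(L)$ zeros in $[R-L,R+L]$. Moreover $G\ge1$ there outside a set of length $o(L)$.

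*Step 2: a test function for one frequency.* Let $h\neq0$ and $H^*(R)=\sup_{\rho\in\mathbb R}|H(\rho)|\langle\rho-R\rangle^{-3}$. Call $R$ *dominant* if $|H(R)|\ge e^{-c_0n}H^*(R)$.

We show that there is $R_0$, independent of $h$, with the following property. For every dominant $R\ge R_0$ there is an even entire function $K_R$ of type at most $r_1$ such that

$$\int_0^\infty HK_RGb\,d\rho\ge R^{-2}|H(R)|,\qquad|K_R(\rho)|\lesssim R^{2\varepsilon}\langle\rho-R\rangle^{-3}\quad(\rho\ge0). \tag{B.5}$$

Use the variable $u=(\rho-R)/L$. By (B.3), $|H|\le e^{200c_0n}|H(R)|$ on the complex disc $|u|\le10$ when $R$ is large. We apply Jensen's formula and Cartan's minimum modulus theorem (Levin, 1980, Chapter I). With $C$ absolute, they show that $H$ has at most $Cc_0n$ zeros in $|u|\le1$, and that $|H|\ge e^{-Cc_0n}H^*(R)$ on $[-1/10,1/10]$ outside a set of length $1/20$.

Let $u_1,\dots,u_d$ be the sign changes of $HG$ in $(-1,1)$. By Step 1, $d\le Cc_0n+o(n)$. Put

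$$K(\rho)=\pm\Big(\frac{\sin4u}{4u}\Big)^{2n}\prod_{j=1}^d(u-u_j),$$

with the sign chosen so that $HKG\ge0$ for $|u|\le1$. This function has type $8n/L=r_1$.

By Cartan's lemma, the product has modulus at least $C^{-d}$ outside a set of length $1/20$. The first factor exceeds $0.9^n$ on $[-1/10,1/10]$. We can therefore fix an absolute $c_0$ so small that, for large $R$, $d\le n$ and $HKG\ge0.8^nH^*(R)$ on a subset of $[-1/10,1/10]$ of length $1/20$.

For $|u|\le1$ we have $|K|\le2^n$, and for $|u|\ge1$ we have $|K|\le(8|u|)^{-n}$. Also, on all of $\mathbb R$,

$$|H(\rho)G(\rho)|\,b(|\rho|)\lesssim L\,R^{-2}H^*(R)\langle\rho-R\rangle^6 .$$

So the range $|u|\ge1$ contributes $O\{L^88^{-n}R^{-2}H^*(R)\}$, which is negligible compared with the range $|u|\le1$. Thus $K_R(\rho)=2^n\{K(\rho)+K(-\rho)\}$ satisfies (B.5).

*Step 3: summation.* Let $H_j=\max_{[j,j+1]}|H|$, attained at $R_j$, and let

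$$\Sigma=\sum_{j\ge0}\langle j\rangle^{-2-4\varepsilon}H_j^2 .$$

This sum is finite, and $\|h\|^2_{(-3/2-2\varepsilon)}\lesssim\Sigma$.

We have $H^*(R_j)^2\lesssim\sum_iH_i^2\langle i-j\rangle^{-6}$. So the indices $j\ge R_0$ for which $R_j$ is not dominant contribute at most $\Sigma/2$, once $R_0$ is large. The indices $j<R_0$ contribute $O(\|h\|^2_{(-3)})$, because $h$ is supported in a fixed disc.

Let $\Sigma'$ be the contribution of any finite set of the remaining indices. Sum over that set to form $K=\sum j^{-4\varepsilon}H_jK_{R_j}$. By (B.5) and Young's inequality,

$$\int_0^\infty HKGb\,d\rho\gtrsim\Sigma',\qquad\|k\|^2_{(-3/2)}\lesssim\int_0^\infty K^2\langle\rho\rangle^{-2}d\rho\lesssim\Sigma' .$$

Now (B.1) gives $\Sigma'\lesssim\mathcal D(h)^2$. Hence $\Sigma\lesssim\mathcal D(h)^2$, which proves (B.2) with $a=3/2+2\varepsilon$.

### B.4. Removing the lower order term

Let $r_0=c_0r_1/2$. If (3) fails, there are radial $h_j$ supported in $B_{r_0}$ with $\|h_j\|_{(-a)}=1$ and $\|h_j*Z\|_{L^2(W)}\to0$. By Rellich's theorem, a subsequence converges in $\|\cdot\|_{(-3)}$ to a radial distribution $h$. We have $h*Z=0$ on $W$, and (B.2) shows that $h\ne0$.

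Consider the functions $h*\psi$, where $\psi$ is smooth, radial and supported in $B_{r_0}$. They form an infinite-dimensional space, since $\hat h$ is a nonzero entire function. Each satisfies $(h*\psi)*Z=0$ on $N_2$. By (B.2), the norms $\|\cdot\|_{(-a)}$ and $\|\cdot\|_{(-3)}$ are equivalent on this space. This contradicts Rellich's theorem. $\square$

## Appendix C. Proof of Theorem 2

Only the values of $Z$ on $W+B_r$ matter. We multiply $Z$ by a smooth cutoff, so that (2) applies.

Let $\pi_0>0$ be a radial weight with $\pi_0(\xi)\le C\langle\xi-\xi'\rangle^N\pi_0(\xi')$. For radial $h$ supported in $B_r$,

$$|\hat h(\xi)|^2\lesssim\frac1{\langle\xi\rangle\pi_0(\xi)}\int\pi_0|\hat h|^2, \tag{C.1}$$

with a constant depending only on $C$, $N$ and $r$. Indeed, $\hat h$ is its own convolution with a fixed Schwartz function. Thus $\pi_0(\xi)|\hat h(\xi)|^2\lesssim\int(\pi_0|\hat h|^2)(\xi')\langle\xi-\xi'\rangle^{-3}d\xi'$. Averaging over the circle through $\xi$ gives (C.1).

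**(i)** Let $a$ be as in Theorem 1, and let $\eta\in(0,1)$. Equip the radial functions of finite $\|\cdot\|_{(s)}$ norm supported in $B_r$ with the Hilbert norm

$$\|h\|_\eta^2=\|h\|_{(-a)}^2+\eta\|h\|_{(s)}^2 .$$

Let $\Xi$ be the norm, on this space, of the random linear functional

$$S(h)=\sum_{z\in\mathbf X}(h*Z)(z)-\int_W(h*Z)\lambda .$$

For an orthonormal basis $(h_i)$, (C.1) bounds $\sum_i|\hat h_i(\xi)|^2$. Using [V], and then (2) on dyadic annuli,

$$\mathbb E\,\Xi^2\le V\theta\sum_i\|h_i*Z\|_2^2\lesssim\theta\sum_{\rho\in\{1,2,4,\dots\}}\frac{\rho^{-2}}{\rho^{-2a}+\eta\rho^{2s}}\lesssim\theta\,\eta^{-(a-1)/(s+a)} .$$

The set $\mathcal B$ is compact in $L^2$, so $\beta_\theta$ exists. The functions $\beta*Z$ are uniformly bounded over $\mathcal B$. Put $h=\beta_\theta-\beta$ and $\Delta=\|h*Z\|_{L^2(W)}$. Comparing the likelihoods at $\beta_\theta$ and $\beta$, and using (3), gives

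$$\theta\Delta^2\lesssim S(h)\le\Xi\|h\|_\eta\lesssim\Xi(\Delta^2+\eta)^{1/2}.$$

Hence $\Delta^2\lesssim\Xi^2/\theta^2+\eta$. With $\eta=\theta^{-(s+a)/(s+2a-1)}$ we obtain $\mathbb E\|h\|_{(-a)}^2\lesssim\eta$. Interpolation with $\|h\|_{(s)}\le2M$ and Jensen's inequality give

$$\mathbb E\|h\|_2^2\lesssim\eta^{s/(s+a)}=\theta^{-s/(s+2a-1)} .$$

Take $a=3/2$ under [H1], and $a$ close to $3/2$ under [H2].

**(ii)** Fix a nonzero $g\in C_c^\infty(0,1)$. For large $R$ and integers $rR/2\le j\le rR-1$, let $h_j$ be the Laplacian of $z\mapsto R^{-3/2}g(R|z|-j)$. These functions have disjoint supports in $B_r$, and $\|h_j\|_2\asymp1$. For $h=\sum c_jh_j$ we have

$$\|h\|_{(s)}\lesssim R^s|c|,\qquad\|h\|_{(-2)}\lesssim R^{-2}|c| .$$

Apply (C.1) with $\pi_0=1+R^4\langle\xi\rangle^{-4}$, and then (2). This gives

$$\sum_j\|h_j*Z\|_2^2\lesssim\sum_{\rho\in\{1,2,4,\dots\}}\frac{\rho^{-2}}{1+(R/\rho)^4}\lesssim R^{-2}. \tag{C.2}$$

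So at least half of the $h_j$ satisfy $\|h_j*Z\|_2^2\lesssim R^{-3}$.

Use these to form the kernels $cR^{-s-1/2}\sum\epsilon_jh_j$, with $\epsilon_j\in\{0,1\}$. They lie in $\mathcal B$ when $c$ is small. The Kullback–Leibler divergence between the Poisson laws of two kernels in $\mathcal B$ is $O(\theta\|(\beta-\beta')*Z\|^2_{L^2(W)})$. For neighbouring vertices of the cube it is therefore $O(\theta R^{-2s-4})$. Assouad's lemma (Tsybakov, 2009, Section 2.7), with $R=\theta^{1/(2s+4)}$, gives $\mathcal R_\theta\gtrsim R^{-2s}$.

If $Z$ is continuous, (2) improves (C.2) to $o(R^{-2})$. We may then take $R=\varepsilon\theta^{1/(2s+4)}$ for any fixed $\varepsilon>0$, and the constant in the lower bound does not depend on $\varepsilon$. The limit is therefore infinite. $\square$

## Appendix D. Proofs of Theorem 3 and Proposition 5

### D.1. The edge

Fix integers $q\ge4/(1-\alpha)$ and $b\ge3$ with $b(3/p-2)\ge5$. Let $k_0$ be large. At stage $k\ge k_0$, set

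$$n=2^k,\quad B=n^b,\quad L=n^{b+3},\quad m=2n^2B,\quad\ell=2^{-qm},\quad\varpi=2^m\ell,\quad R=\ell^{-3}.$$

The numbers $n,B,L,m$ are bounded by powers of $\log R$. From one stage to the next, $m$ is multiplied by $2^{b+2}\ge32$.

Divide $\{1,\dots,m\}$ into $2n^2$ consecutive blocks of length $B$, one for each $t\in\{j/n:0<|j|\le n^2\}$. If $i$ is the $\iota$-th index in the block of $t$, put

$$\tau_i=t+\frac{8n(\iota-B/2)}{BL}.$$

Then $|\tau_i|\ge1/(2n)$. For $u\in[0,1)$ with binary digits $u_i$, define

$$A(u)=\sum_{i=1}^m\frac{(u_i-1/2)2^{-i}}{\tau_i}.$$

This step function has mean zero and satisfies $|A|\le n$. The $\tau_i$ will be the distances at which normals to the edge focus.

Start with $f_{k_0-1}=0$. Suppose $|f_{k-1}'|\le1/10$ and $|f_{k-1}''|\le2^m$. On each *period* $I=[x_0,x_0+\varpi)$, with $x_0\in\varpi\mathbb Z$, let $s_I$ be the mean of $f'_{k-1}$. Prescribe on $I$ the slope

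$$s_I+\varpi(1+s_I^2)^{3/2}A\{(x-x_0)/\varpi\}. \tag{D.1}$$

This slope is constant on the *cells* $[j\ell,(j+1)\ell)$. Its primitive can be chosen to agree with $f_{k-1}$ on $\varpi\mathbb Z$. Let $f_k$ be this primitive, mollified at scale $\ell/L^2$.

The slope (D.1) differs from $f_{k-1}'$ by $O(4^m\ell)$. It follows that

$$\|f_k-f_{k-1}\|_\infty\lesssim\ell,\qquad\|f_k'-f_{k-1}'\|_\infty\lesssim4^m\ell,\qquad\|f_k''\|_\infty\le8^m .$$

So the induction continues. Interpolation gives $\|f_k-f_{k-1}\|_{C^{1,\alpha}}\lesssim8^m\ell^{1-\alpha}\le2^{-m}$. Thus $f_k$ converges to a function $f$ whose $C^{1,\alpha}$ norm is as small as we wish, and $\|f-f_k\|_\infty\lesssim R^{-10}$. We also have $|f_k^{(1+j)}|\le C_j(L^2/\ell)^j$ for all $j$.

### D.2. The texture

Let $Z_0=\chi_0\mathbf 1_{\{y>f(x)\}}$. Take a real $\phi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Define

$$\hat w_k(\xi)=2\phi\Big(\frac{|\xi|-R}L\Big)\sum_{j=1}^{n^2}\cos\Big(\frac{j|\xi|}n\Big)\hat Z_0(\xi),\qquad w=\sum_{k\ge k_0}w_k .$$

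**Lemma D.1.** *We have $\|\nabla w_k\|_2\lesssim n^2L^{1/2}$. For each fixed $\varrho$, we have $\|\nabla w_k\|_{L^p(B_\varrho)}\lesssim1/n$.*

*Proof.* We treat each $t=j/n$, $1\le j\le n^2$, separately. In this proof $N$ is arbitrarily large, and $\gamma$ and $\sigma_g$ refer to the curve $f_k$.

*Step 1: $L^2$ estimates.* Replacing $f$ by $f_k$ in $Z_0$ changes $\nabla w_k$ by $O(R^{-1})$ in $L^2$. The gradient of $\chi_0\mathbf 1_{\{y>f_k\}}$ is

$$\mathbf 1_{\{y>f_k\}}\nabla\chi_0+\sigma_g,\qquad g=\chi_0(\gamma)(-f_k',1).$$

By (2), the first term contributes $O(R^{-1/2})$ in $L^2$ for each $t$.

Using smooth cutoffs, write $g=g_0+\sum_Jg_J$, where $J$ runs over the cells and $g_J$ is supported in the middle part of $J$ on which $f_k$ is affine. We can arrange that $\|g_0\|_2\lesssim1/L$. We can also arrange that the $j$-th derivatives of all these functions are $O\{(L^2/\ell)^j\}$.

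Let $\tilde g$ be $g_0$ or $\sum_Jg_J$. For $|e_1|\ge1/2$, the derivative of $\mathbf e\cdot\gamma(x)$ is bounded away from zero. Integration by parts then gives $\hat\sigma_{\tilde g}(\rho\mathbf e)=O(\rho^{-N})$ for $\rho\ge R/2$. The other directions are covered by Lemma A.1(i). Consequently, if a multiplier $\mu$ satisfies $|\mu(\xi)|\le\langle(|\xi|-R)/L\rangle^{-10}$, then

$$\|\mu\hat\sigma_{\tilde g}\|_2^2\lesssim L\|\tilde g\|_2^2+R^{-1}. \tag{D.2}$$

This proves the first assertion of the lemma. It also shows that $g_0$ contributes $O(n^2L^{-1/2})=O(1/n)$ in total.

Next write $\phi=\phi_0+\phi_1$ by smoothly truncating $\hat\phi$ to $[-n,n]$. The Schwartz seminorms of $\phi_0$ are bounded and those of $\phi_1$ are $O(n^{-N})$. By (D.2), $\phi_1$ also contributes $O(1/n)$. It remains to study $\sum_JU_J$, where

$$U_J(z)=\frac1{2\pi}\int\!\!\int_0^\infty\phi_0\Big(\frac{\rho-R}L\Big)\cos(t\rho)J_0\{\rho\Phi(x)\}\rho\,d\rho\;g_J(x)\,dx,$$

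$\Phi(x)=|z-\gamma(x)|$, and $J_0$ is the Bessel function. By (D.2), $\|\sum_JU_J\|_2\lesssim L^{1/2}$.

*Step 2: localization.* Let $x_J$ be the midpoint of $J$. We claim that $U_J=O(R^{-N})$ on $B_\varrho$ outside the set

$$T_J=\Big\{z\in B_\varrho:\ |(z-\gamma(x_J))\cdot\gamma'(x_J)|\le10\ell,\quad\big||z-\gamma(x_J)|-t\big|\le\frac{3n}{2L}\Big\}.$$

The range $|\rho-R|>R/2$ contributes $O(R^{-N})$. For $v\ge0$, write $J_0(v)=\sum_\pm e^{\pm iv}a_\pm(v)$, with $|a_\pm^{(j)}(v)|\lesssim\langle v\rangle^{-1/2-j}$.

Suppose the first condition in $T_J$ fails, and let $d=|z-\gamma(x_J)|$. Then $9\ell\le d\lesssim1$. On the support of $g_J$ we have $|\Phi'|\gtrsim\ell/d$ and $|\Phi^{(j)}|\lesssim d^{1-j}$, since $\gamma$ is affine there. Each integration by parts in $x$ gains a factor $O\{L^2/(R\ell^2)\}=O(L^2R^{-1/3})$. The claim follows in this case.

Suppose the second condition fails. Then $|\Phi\pm t|>n/L$ on the support of $g_J$. Expand $\rho a_\pm(\rho\Phi)$ in a Taylor series about $\rho=R$. The polynomial terms integrate to zero over $\mathbb R$, because $\hat\phi_0$ is supported in $[-n,n]$. The remainder of order $N$ contributes $O\{RL(L/R)^N\}$. This proves the claim.

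*Step 3: the Besicovitch estimate.* We show that

$$\Big|\bigcup_JT_J\Big|\lesssim\frac{n^3}{BL^2}. \tag{D.3}$$

Fix a period $I=[x_0,x_0+\varpi)$. Write $(X,Y)=z-\gamma(x_0)$ and $\tau=Y(1+s_I^2)^{1/2}$.

For a cell $J\subset I$, write $x_J=x_0+\varpi u$. Then $\gamma(x_J)-\gamma(x_0)=\varpi u(1,s_I)+O(\ell)$, and the slope at $x_J$ is given exactly by (D.1). Since $n\varpi^2\le\ell$, the two conditions defining $T_J$ imply

$$X+s_IY=(1+s_I^2)\varpi\{u-\tau A(u)+O(2^{-m})\},\qquad\big||\tau|-t\big|\le2n/L. \tag{D.4}$$

Fix such a height $Y$. In the block of $t$ or $-t$ there is an index $i_0$ with $|\tau-\tau_{i_0}|\le8n/(BL)$ that lies at least $B/4-1$ places before the end of the block. Up to a constant independent of $J$,

$$u-\tau A(u)=\sum_{i=1}^m(1-\tau/\tau_i)u_i2^{-i}.$$

For $i\ge i_0$ in the same block, $|1-\tau/\tau_i|\lesssim n^2(i-i_0+1)/(BL)$. In later blocks, $|1-\tau/\tau_i|\lesssim n^2$. Once the first $i_0-1$ digits are fixed, the expression in braces in (D.4) therefore lies in an interval of length

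$$O\Big(2^{-i_0}\frac{n^2}{BL}+2^{-i_0-B/4}n^2+2^{-m}\Big)=O\Big(2^{-i_0}\frac{n^2}{BL}\Big).$$

There are $2^{i_0-1}$ choices for those digits. So the horizontal section of $\bigcup_{J\subset I}T_J$ has length $O\{\varpi n^2/(BL)\}$. The admissible heights have total length $O(n/L)$, and $O(1/\varpi)$ periods meet the support of $g$. This proves (D.3).

*Step 4.* Apply Hölder's inequality on $\bigcup_JT_J$ and Step 2 on its complement, and sum over the $n^2$ values of $t$. We obtain

$$\|\nabla w_k\|_{L^p(B_\varrho)}\lesssim n^2L^{1/2}\Big(\frac{n^3}{BL^2}\Big)^{1/p-1/2}+\frac1n\lesssim n^{7/2-b(3/p-2)}+\frac1n\lesssim\frac1n.\qquad\square$$

The spectrum of $w_k$ lies in an annulus of radius $R$ and area $O(RL)$. Hence $\|w_k\|_2\lesssim n^2L^{1/2}/R$ and $\|w_k\|_\infty\lesssim n^2LR^{-1/2}$. Since $n=2^k$, the series for $w$ converges uniformly, in $L^2$ and in $W^{1,p}_{\rm loc}$. Its sum is uniformly small when $k_0$ is large. Thus $Z=Z_0+w$ has the regularity stated in Theorem 3.

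### D.3. A nearly invisible kernel

Fix $W$, $s$, $r$ and $M$, and let $k$ be large. The annuli used at different stages are disjoint. Summing the cosines gives

$$\hat Z(\xi)=\frac{\sin(T|\xi|)}{\sin\{|\xi|/(2n)\}}\hat Z_0(\xi)\quad\text{for }\big||\xi|-R\big|\le L,\qquad T=n+\frac1{2n}. \tag{D.5}$$

Put $\kappa_1=(b+5/2)/(b+3)$. Choose a nonzero, even, nonnegative $\psi$ supported in $[-r/4,r/4]$ and belonging to a Gevrey class of order in $(1,1/\kappa_1)$. Then $|\hat\psi(\rho)|\lesssim\exp(-|\rho|^{\kappa_1})$. The same bound holds uniformly for the products of $\psi$ with functions that are holomorphic and uniformly bounded on a fixed complex neighbourhood of its support.

Define a radial function $h$ by

$$H(\rho)=K(\rho)\frac{\sin\{\rho/(2n)\}}{\rho},\qquad K(\rho)=\hat\psi(\rho-R)+\hat\psi(\rho+R).$$

It is supported in $B_{r/2}$. It satisfies $\|h\|_2\ge R^{-1}$ and $\|h\|_{(s)}+\|h\|_{C^2}\lesssim R^{s+2}$.

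Let $h^\sharp$ be the radial function with transform $K(\rho)\sin(T\rho)/\rho$. By (D.5), the transforms of $h*Z$ and $h^\sharp*Z_0$ agree on the annulus. Outside it, $|K|\lesssim\exp(-L^{\kappa_1})$. Therefore

$$\|h*Z-h^\sharp*Z_0\|_2\lesssim n\exp(-L^{\kappa_1}).$$

Poisson's formula for the planar wave equation gives, for $|z|\le n/2$,

$$h^\sharp(z)=\frac1\pi\int\frac{\psi(v)\cos(Rv)}{\{(T+v)^2-|z|^2\}^{1/2}}\,dv=O\{\exp(-R^{\kappa_1})\}.$$

The sets $W$ and $\operatorname{supp}Z_0$ are bounded, so

$$\|h*Z\|_{L^2(W)}\lesssim n\exp(-n^{b+5/2}).$$

Take a smooth, nonnegative, radially nonincreasing $\beta_0$ supported in $B_r$, with $\|\beta_0\|_{(s)}\le M/2$, that equals $c(r^2-|z|^2)$ on $B_{r/2}$ for some $c>0$. The radial derivative of $h$ is $O(|z|\,\|h\|_{C^2})$. So for large $k$, the kernel $\beta_1=\beta_0+R^{-s-3}h$ lies in $\mathcal B$ and is also nonnegative and nonincreasing.

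Given $\theta$, take the first $k$ with $n^{b+5/2}\ge\log\theta$. The Kullback–Leibler divergence between the Poisson laws of $\beta_0$ and $\beta_1$ then tends to zero. Le Cam's two-point bound gives $\mathcal R_\theta(Z)\gtrsim R^{-2s-8}$. Finally,

$$\log R\asymp n^{b+2}\lesssim(\log\theta)^{(b+2)/(b+5/2)} .$$

Theorem 3 follows for any $\kappa$ strictly between $(b+2)/(b+5/2)$ and $1$. $\square$

### D.4. Proof of Proposition 5

As in Appendix C, we may assume that $Z$ has compact support. For $R=2^k$, the annulus $R<|\xi|<2R$ contains at least a constant times $R^{8/5}$ disjoint pairs of discs of radius $R^{1/5}$, each pair being symmetric about the origin. By (2), one such pair $P_k$, centred at $\pm\xi_k$, satisfies $\int_{P_k}|\hat Z|^2\lesssim R^{-13/5}$. Hence $\int_{P_k}\langle\xi\rangle|\hat Z|\lesssim R^{-1/10}$.

Let $\hat w=-\hat Z$ on $\bigcup_{k\ge k_0}P_k$, and let $\hat w=0$ elsewhere. Then $w$ is real, and its $C^1$ norm tends to zero as $k_0\to\infty$.

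Take a nonzero $\psi$ supported in $B_r$ with $|\hat\psi(\xi)|\lesssim\exp(-|\xi|^{1/2})$. For small $c$, the kernel $h(z)=cR^{-s}\psi(z)\cos(\xi_k\cdot z)$ satisfies $\|h\|_{(s)}\le M$ and $\|h\|_2\asymp R^{-s}$. The transform of $Z+w$ vanishes on $P_k$, so $\|h*(Z+w)\|_2\lesssim\exp(-R^{1/10})$.

Choose the first $k$ with $R\ge(\log\theta)^{10}$. The two-point bound applied to the kernels $0$ and $h$ gives the result. $\square$
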